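# Approximate Q-learning and SARSA(0) under the ε-greedy Policy: Among Per-Action Linear Architectures with a Bias, Only State Aggregation Is Trap-Free

Claude

*Autonomous unpublished manuscript*

**Abstract**

Q-learning and SARSA(0) with ε-greedy exploration can settle on a bad policy even when the approximator represents their target Q-function exactly. We determine which architectures exclude such traps, within the standard linear class that has one weight vector per action and a constant in the span of the state features. State aggregation excludes them, and nothing else does. For every other architecture in this class, every discount factor $\gamma>1/2$, and all small enough $\epsilon$, there is an ergodic MDP with a representable target and an attractor whose greedy action is wrong in every state. With rewards in $[-1,1]$, the loss is of order $1/(1-\gamma)$, with an architecture-dependent constant. For Q-learning, the threshold $1/2$ is sharp, and traps also exist for every fixed $\epsilon$ once $\gamma$ is close to 1. We locate each architecture's critical discount factor within a factor of two. We also prove a corresponding dichotomy, at parameters of maximal Jacobian rank, for real-analytic networks with an output bias and one copy per action.

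## 1 Introduction

Value-based Reinforcement Learning (RL) with function approximation rests on a natural expectation: if the approximator can represent the optimal Q-function and exploration never stops, learning should end at a good policy. Sutton (1999, Problem 1) asked what can be guaranteed about the solutions that such methods find.

Gopalan and Thoppe (2022) supplied a language for this question. They showed that, under a stability condition, linear Q-learning and SARSA(0) with ε-greedy exploration approach invariant sets of a Differential Inclusion (DI)
$$\dot\theta(t)\in h(\theta(t)).\tag{1}$$
Each greedy region has its own affine dynamics, whose rest point they call a landmark. A stable landmark inside its own region attracts the iterates, however poor its policy. The later version of their work and Mehta and Meyn (2026) give small examples in which spurious solutions exist although the optimal Q-function lies in the span of the features.

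In these examples, the features are picked together with the Markov Decision Process (MDP). A practitioner commits to an architecture first, such as a tile coding or a Fourier basis, and then meets an unknown MDP. The design question is therefore: *which architectures give a DI without spurious attractors on every MDP whose optimal Q-function they can represent?*

We answer this for linear architectures with per-action weights and a bias. For each $\gamma>1/2$, the only ones that are trap-free at all exploration rates are state aggregations, that is, lookup tables over a partition of the states. For Q-learning, this statement fails at every $\gamma\le 1/2$. Even at smaller positive discounts, a trap-free architecture can compress the set of states it distinguishes only by a factor depending on $\gamma$. The construction also extends to nonlinear approximators, a direction that Gopalan and Thoppe left open.

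The proof has two parts. The Borsuk–Ulam theorem shows that every architecture other than an aggregation contains a nonnegative function that is determined by its values in the lower half of its range. We then turn that function into the optimal value function of an MDP in which the ε-greedy policy rarely leaves this lower half.

**Related Work:** Q-learning with state aggregation was analyzed by Singh et al. (1995). Its convergence to the optimum when the aggregation preserves the optimal Q-function is known (Li et al., 2006; Majeed and Hutter, 2018). The positive half of our dichotomy is thus classical in substance, and our contribution is the converse.

Gordon (1995) and Tsitsiklis and Van Roy (1996) traced failures of fitted value iteration to max-norm expansion by the approximator, an idea that we use. The work closest to ours in aim is Hutter et al. (2019). They give a "flat extrema" criterion on features for a class of value-estimation methods to converge, and note that aggregation satisfies it. Our problem has further constraints. The sampling distribution must be stationary for the ε-greedy policy of the spurious solution itself, and that solution must be stable and select bad actions.

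Particular failures are described by Baird (1995), Bertsekas (2011), Young and Sutton (2020), and Lim and Lee (2025). Meyn (2024) and Liu et al. (2025) bound the iterates of linear Q-learning under smoothed greedy exploration, without a guarantee of optimality. Our MDPs have the shape of familiar hard-exploration chains such as RiverSwim (Strehl and Littman, 2008), with transitions tuned to a given architecture.

## 2 Setup and Main Result

We first describe the algorithms and their DI, then define traps and state our results.

Consider a finite MDP $(\mathcal S,\mathcal A,\gamma,P,r)$ with $\mathcal A=\{1,\dots,K\}$, $K\ge2$, and $\gamma\in(0,1)$. Let $\epsilon\in(0,1]$. The ε-greedy policy takes a uniform action with probability $\epsilon$ and a greedy one otherwise, with a fixed rule for ties. We study
$$\theta_{n+1}=\theta_n+\alpha_n\big[r(s_n,a_n)+\gamma Q_{\theta_n}(s_n',a_n')-Q_{\theta_n}(s_n,a_n)\big]\nabla Q_{\theta_n}(s_n,a_n).\tag{2}$$
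Here $a_n$ is $\epsilon$-greedy, $s_n'\sim P(\cdot|s_n,a_n)$, and $a_n'$ is $\epsilon'$-greedy. Q-learning has $\epsilon'=0$, and SARSA(0) has $\epsilon'=\epsilon$.

The state $s_n$ may be drawn from the stationary distribution of the current policy, as in Gopalan and Thoppe (2022). It may instead come from a single trajectory, with $s_{n+1}=s_n'$ and, for SARSA(0), $a_{n+1}=a_n'$. Our traps work under both schemes.

Put
$$V_Q(s)=(1-\epsilon')\max_aQ(s,a)+\frac{\epsilon'}K\sum_aQ(s,a).$$
The algorithm's target $Q^*$ is the unique solution of $Q=r+\gamma PV_Q$. It is the optimal Q-function for Q-learning, and the optimal Q-function among ε-greedy policies for SARSA(0). We use the following conditions.

**B1.** $Q_\theta(s,a)=\psi(s)^T\theta_a$, where the matrix $\Psi$ with rows $\psi(s)^T$ has full column rank $m$. Its column space $\mathcal F$ contains the constant functions.

**B2.** Every ε-greedy policy induces an ergodic chain.

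**B3.** $Q^*=Q_{\theta^*}$ for some $\theta^*$.

**B4.** The stepsizes are positive and nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

We assume B4 throughout, and call an MDP *admissible* if B2 and B3 hold. Under B1, let $N\ge m$ be the number of distinct vectors $\psi(s)$. We have $N=m$ exactly when $\mathcal F$ consists of all functions that are constant on the cells of a partition. The architecture is then a *state aggregation*.

Write a linear architecture as $Q_\theta=\Phi\theta$. For a deterministic policy $\mathbf a$, let $D_{\mathbf a}$ be the diagonal matrix of the stationary state-action law of its ε-greedy version. Let $P'_{\mathbf a}$ be the state-action transition matrix of its $\epsilon'$-greedy version. Set
$$b_{\mathbf a}=\Phi^TD_{\mathbf a}r,\qquad A_{\mathbf a}=\Phi^TD_{\mathbf a}(I-\gamma P'_{\mathbf a})\Phi .$$
In (1), $h(\theta)$ is the convex hull of the vectors $b_{\mathbf a}-A_{\mathbf a}\theta$ over the policies whose greedy regions have $\theta$ in their closure. For a nonlinear architecture, use the corresponding mean increments of (2). An *equilibrium* is a point with $0\in h(\theta)$. This includes sliding-mode equilibria on the boundaries of regions.

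A *trap* is an equilibrium $\theta^\circ$ with two properties.

1. Its greedy action is unique in each state, and fails to maximize $Q^*$ in some state. The trap is *total* if it fails in every state.
2. For every $\beta>0$ there is $\eta>0$ such that, if $\|\theta_0-\theta^\circ\|^2+\sum\alpha_n^2\le\eta$, then with probability at least $1-\beta$ the greedy policy never changes and $Q_{\theta_n}\to Q_{\theta^\circ}$.

**Theorem 2.1 (Main Theorem: aggregation or traps).** *Suppose B1 holds.*

*(i) If $N=m$, then $\theta^*$ is the only equilibrium of either algorithm, for all $\gamma$, all $\epsilon$, and all admissible MDPs.*

*(ii) If $N>m$, then for each $\gamma_0\in(1/2,1)$ there is $c=c(\Psi,K,\gamma_0)>0$ with the following property. Let $\gamma\ge\gamma_0$, and suppose*
$$\epsilon(1-\gamma)\le c\ \text{ for Q-learning},\qquad \epsilon\le c\ \text{ for SARSA(0)}.\tag{3}$$
*Then the algorithm has a total trap on some admissible MDP with rewards in $[-1,1]$. At every state, the trap's greedy policy has value $0$, while the optimal value is at least $c/(1-\gamma)$.*

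*(iii) Let $\mathcal S=\{0,1,2\}$ and $\psi(s)=(1,s)^T$, so that $N>m$. If $\gamma\le1/2$, then $\theta^*$ is the only equilibrium of Q-learning, for all $K$, all $\epsilon$, and all admissible MDPs.*

*Proof Outline.* At an equilibrium, the error $Q_\theta-Q^*$ is a weighted least-squares fit to a discounted next-state error. Parts (i) and (iii) follow by bounding how far this fit can overshoot its data.

For (ii), we find $u\in\mathcal F$ with minimum 0 and maximum 1 such that the features on $H=\{u\le1/2\}$ span $\mathbb R^m$. Action 1 pays nothing and resets to a minimizer of $u$. The other actions climb $u$ at a small cost inside $H$, and pay a reward outside it. For $Q^*$ to be representable, a climbing step must multiply $u$ by about $1/\gamma$ on average. There is room to do so on $H$ because $\gamma>1/2$.

When action 1 is greedy, the rewarding states are much rarer than those of $H$. The fit is then dictated by $H$, and predicts that climbing is costly everywhere. Appendix A gives the details. ∎

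**Corollary 2.2.** *Under B1, the following are equivalent.*

- *The architecture is a state aggregation.*
- *For some $\gamma>1/2$, Q-learning has no trap for any $\epsilon$ and any admissible MDP.*
- *For some $\gamma>1/2$, SARSA(0) has no trap for any $\epsilon$ and any admissible MDP.*
- *For some $\epsilon\in(0,1]$, Q-learning has no trap for any $\gamma$ and any admissible MDP.*

An individual architecture may fail at much smaller discounts. Call $B\subseteq\mathcal S$ a *basis* if its feature vectors form a basis of $\mathbb R^m$. Define the *extrapolation number*
$$\rho=\max\{f(s): s\in\mathcal S,\ f\in\mathcal F,\ 0\le f\le1\text{ on some basis}\}.$$
This is a max-norm relative of the classical condition number for weighted least squares (Stewart, 1989).

**Theorem 2.3 (Critical discount).** *Under B1, the following hold for both algorithms.*

*(i) If $\gamma<1/(2\rho-1)$, then $\theta^*$ is the only equilibrium, for all $\epsilon$ and all admissible MDPs.*

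*(ii) If $\gamma>1/\rho$, then for all small enough $\epsilon$ some admissible MDP has a trap.*

*(iii) $N\le m(2\rho)^{8\rho^2}$. Hence (ii) applies whenever $N/m>(2/\gamma)^{8/\gamma^2}$.*

For nonlinear approximation, let $q_w:\mathcal S\to\mathbb R$ be real-analytic in $w\in\mathbb R^p$, with one coordinate of $w$ an additive output bias. Call two states equivalent if the difference of their outputs does not depend on $w$. Now let $N$ be the number of equivalence classes, and let $m\le\min\{p,N\}$ be the largest rank of the Jacobian of $w\mapsto q_w$.

**Theorem 2.4 (Networks).** *(i) Let $Q_\theta(s,a)=q_{w_a}(s)$, and call $\theta$ regular if all $K$ Jacobians have rank $m$. If $N=m$, every regular equilibrium on an admissible MDP has $Q_\theta=Q^*$. If $N>m$, then for each $\gamma_0\in(1/2,1)$ there is $c>0$ such that, whenever $\gamma\ge\gamma_0$ and (3) holds, some admissible MDP has a regular total trap.*

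*(ii) Let $Q_\theta(s,a)=w_a^T\psi_\omega(s)+b_a$, with a smooth shared trunk $\psi_\omega$. Suppose that, at some parameter value, the gradients of the one-head network $w^T\psi_\omega(s)+b$ at any $\lceil|\mathcal S|/2\rceil$ states span its parameter space. Then, for each $\gamma>1/2$ and all small enough $\epsilon$, each algorithm has a total trap on some admissible MDP.*

**Remark 2.5.** The trap statement in Theorem 2.4(i) covers every such network with fewer parameters than distinguishable states. Its proof is local, and we claim no lower bound on the loss for networks.

**Remark 2.6.** The linear traps are certified by strict inequalities and a stable matrix. They therefore survive small changes in $P$ and $\theta^*$, with the rewards adjusted to preserve B3.

## 3 Illustration via Examples

### 3.1 Case study: a deterministic three-state chain

Take the architecture of Theorem 2.1(iii), with $K=2$, $\gamma=0.9$ and $\epsilon=0.1$. Action 1 pays 0 and moves to state 0. Action 2 moves from $s$ to $\min\{s+1,2\}$, and pays $-0.4,\,-0.3,\,0.7$ in states $0,1,2$. For Q-learning,
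$$Q^*(s,1)=4.5,\qquad Q^*(s,2)=5+s .$$
So $Q^*$ is representable, and action 2 is optimal everywhere.

When action 1 is greedy everywhere, the state distribution is $(0.95,\,0.0475,\,0.0025)$. The landmark has $Q(\cdot,1)=0$, and $Q(\cdot,2)$ is the weighted regression line through the three rewards:
$$Q(\cdot,2)\approx(-0.402,\,-0.222,\,-0.042).$$
It lies inside its own greedy region. It is stable by (9) below, since $\gamma^2<0.95$. A trapped agent collects the reward $0.7$ infinitely often and still never prefers action 2.

### 3.2 Case study: standard architectures

**Two tilings.** Form the bipartite graph whose vertices are tiles and whose edges are the pairs of tiles sharing a state. After redundant coordinates are removed, the bases correspond to spanning forests. An edge closing a cycle of length $\ell$ is an alternating sum of the other edges of that cycle, with $\ell/2$ positive terms.

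The tile coding is therefore an aggregation exactly when the graph is a forest. Otherwise, by (4) below, $\rho=\ell/2$, where $\ell$ is the length of a longest cycle. There are no traps for $\gamma<1/(\ell-1)$, and there are traps at small $\epsilon$ for $\gamma>2/\ell$.

**Features in general position.** Suppose $N>m$ and any $m$ distinct feature vectors are independent. Order the $N$ vectors by a nonconstant $f\in\mathcal F$. There are $k=\lfloor(N-1)/(m-1)\rfloor$ consecutive runs of $m$ vectors that overlap only at their ends, and each run is a basis.

Rescale $f$ to have range $[0,1]$ on the narrowest run. Its overall range then has length at least $k$, and lies in $[1-\rho,\rho]$. Thus $2\rho\ge k+1\ge N/(m-1)$, and traps exist at small $\epsilon$ once $\gamma>2(m-1)/N$.

## 4 Conclusion and Future Directions

Within the class B1, representing the target and exploring forever rule out spurious attractors on all MDPs only for state aggregation. A guarantee for any other architecture in the class must restrict the MDP, the discount factor, the exploration rate or the initialization, or else change the algorithm.

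Our results are worst-case in the MDP and local in the initial condition. It remains to learn how large the basins of these traps are on natural tasks. It also remains to classify arbitrary state-action features, for which Proposition A.2 gives only a sufficient condition for traps. For SARSA(0), our results place the universal discount threshold in $[1/3,1/2]$ and leave its exact value open.

## A Proof of Main Result

### A.1 Uniqueness of equilibria

Let $\theta$ be an equilibrium on an admissible MDP. Put $\Delta=Q_\theta-Q^*$ and $W=V_{Q_\theta}-V_{Q^*}$, so that $\|W\|_\infty\le\|\Delta\|_\infty$. The Bellman residual is
$$\delta=r+\gamma PV_{Q_\theta}-Q_\theta=\gamma PW-\Delta .$$

Every policy $\mathbf a$ entering $h(\theta)$ is greedy for $Q_\theta$, so $b_{\mathbf a}-A_{\mathbf a}\theta=\Phi^TD_{\mathbf a}\delta$. Hence $\Phi^T\operatorname{diag}(\mu)\delta=0$ for a mixture $\mu$ of their stationary laws. Write $\mu(s,a)=d(s)\pi(a|s)$. Then $d>0$ and $\pi(a|s)\ge\epsilon/K$, with equality if $a$ is not greedy at $s$. Under B1, $\Delta(\cdot,a)$ is thus the least-squares fit in $\mathcal F$ to $\gamma PW(\cdot,a)$ with weights $\mu(\cdot,a)$.

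*Proof of Theorems 2.1(i) and 2.3(i).* For a basis $B$, write $\psi(s)=\sum_{b\in B}\lambda^B_b(s)\psi(b)$. The coefficients sum to 1 because $\mathcal F$ contains the constants. Therefore
$$\rho=\max_{B,s}\sum_b\big(\lambda_b^B(s)\big)^+,\qquad \max_{B,s}\|\lambda^B(s)\|_1=2\rho-1.\tag{4}$$

A full-rank least-squares fit with positive weights is a convex combination of the functions that interpolate the data on bases (Ben-Tal and Teboulle, 1990). Hence $\|\Delta\|_\infty\le\gamma(2\rho-1)\|\Delta\|_\infty$, which forces $\Delta=0$ if $\gamma(2\rho-1)<1$. An aggregation has $\rho=1$. Finally, $\theta^*$ is an equilibrium because its residual vanishes. ∎

*Proof of Theorem 2.1(iii).* Let $W_+=\max W$, $W_-=\min W$, and $\Omega=W_+-W_-$. Orthogonality to affine functions gives numbers $\sigma_a$ with
$$\big(\mu(s,a)\delta(s,a)\big)_{s=0,1,2}=\sigma_a(1,-2,1).$$

If $\sigma_a\ge0$, then $\Delta(1,a)\ge\gamma W_-$. Both endpoint values of $\Delta(\cdot,a)$ are at most $\gamma W_+$, and so is their average $\Delta(1,a)$. The case $\sigma_a\le0$ is symmetric. Thus $\Delta(1,a)\in[\gamma W_-,\gamma W_+]$.

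Suppose $\Delta(s,a)=\gamma W_++x$ with $x>0$. Then $s$ is an endpoint; let $\bar s$ be the other one. Since $\delta(s,a)\le-x$, we have $\sigma_a<0$. Consequently
$$\Delta(1,a)<\gamma W_+,\qquad \Delta(\bar s,a)\ge\gamma W_-+x\,\frac{\mu(s,a)}{\mu(\bar s,a)}.$$
Substituting into $\Delta(s,a)=2\Delta(1,a)-\Delta(\bar s,a)$ gives
$$x<\gamma\Omega\,\frac{\mu(\bar s,a)}{\mu(s,a)+\mu(\bar s,a)}.\tag{5}$$
Symmetrically, $\Delta(s,a)=\gamma W_--x$ with $x>0$ implies that $s$ is an endpoint, that $\sigma_a>0$, and that (5) holds.

For Q-learning, $W(s)\le\Delta(s,a)$ for every greedy action $a$, and $W(s)\ge\Delta(s,a)$ for every optimal action $a$. If $W_+>0$ and $W_-\ge0$, then (5) gives $(1-\gamma)W_+<\gamma W_+$, contradicting $\gamma\le1/2$. The case $W_-<0$, $W_+\le0$ is excluded in the same way.

Now suppose $W_-<0<W_+$. The maximum is attained at an endpoint $s$ and the minimum at $\bar s$. Every action $a$ that is greedy at $s$ has $\sigma_a<0$, whereas an optimal action $a'$ at $\bar s$ has $\sigma_{a'}>0$. So $a'$ is not greedy at $s$, and $\pi(a'|s)\le\pi(a'|\bar s)$. The same inequality holds for all actions that are not greedy at $s$. Hence some action $a$ that is greedy at $s$ has $\pi(a|s)\ge\pi(a|\bar s)$. Applying (5) to $(s,a)$ and to $(\bar s,a')$ yields
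$$(1-\gamma)W_+<\frac{\gamma\Omega\, d(\bar s)}{d(s)+d(\bar s)},\qquad -(1-\gamma)W_-<\frac{\gamma\Omega\, d(s)}{d(s)+d(\bar s)} .$$
Their sum again contradicts $\gamma\le1/2$. Therefore $W=0$, and so $\Delta=0$. ∎

### A.2 Ramps

Let $\Phi$ be any state-action feature matrix of full column rank, with column space $\mathcal L$. A *ramp of height $\tau<1$* consists of a function $u:\mathcal S\to\mathbb R$ with $\max u=1$ and a set $H\subset\mathcal S$ such that:

- the functions $1$, $\mathbb 1[a\ne1]$ and $u(s)\mathbb 1[a\neq1]$ belong to $\mathcal L$;
- $\min_Hu=0$ and $\max_Hu\le\tau$;
- no nonzero element of $\mathcal L$ vanishes on $H\times\mathcal A$.

The ramp is *nonnegative* if $u\ge0$ on all of $\mathcal S$.

**Lemma A.1.** *Under B1, if $N>m$, there is a nonnegative ramp of height $1/2$.*

*Proof.* The feature vectors lie on an affine hyperplane that misses the origin. Any two distinct ones are therefore independent, and $m\ge2$. Let $T$ consist of a basis and one more state whose feature vector differs from those of the basis. Up to scale, $T$ has one linear dependence, and it involves at least three states $t_1,t_2,t_3$. Each $T\setminus\{t_i\}$ is a basis.

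Let $\operatorname{mid}f=(\max f+\min f)/2$. The functions in $\mathcal F$ that sum to zero form a space of dimension $m-1$. On its unit sphere,
$$f\mapsto\big(f(s)-\operatorname{mid}f\big)_{s\in T\setminus\{t_1,t_2,t_3\}}$$
is a continuous odd map from $S^{m-2}$ to $\mathbb R^{m-2}$. By the Borsuk–Ulam theorem (Matoušek, 2003), every such map has a zero; for $m=2$ this is trivial. Let $f$ be a zero. It is nonconstant.

Replacing $f$ by $-f$ if necessary, two of $t_1,t_2,t_3$ satisfy $f\le\operatorname{mid}f$. So $H=\{f\le\operatorname{mid}f\}$ contains a basis. Take $u=(f-\min f)/(\max f-\min f)$. ∎

### A.3 From a ramp to a self-consistent landmark

Let $A$ and $b$ belong to the policy that always takes action 1. Call a matrix *stable* if all its eigenvalues have positive real part.

**Proposition A.2.** *Suppose $\Phi$ has a ramp of height $\tau$, and fix $\gamma_0\in(\tau,1)$. There is $c>0$ such that the conclusions below hold for $\gamma\ge\gamma_0$ in each of two cases:*

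*(a) $\epsilon\le c$, and either $\epsilon'=\epsilon$, or $\epsilon'=0$ and $\gamma^2<1-\epsilon$;*

*(b) B1 holds, the ramp is nonnegative, $\epsilon'=0$, and $\epsilon(1-\gamma)\le c$.*

*There is an admissible MDP with $|r|\le1$ and $r(\cdot,1)=0$ for which $A$ is stable and action 1 is the unique greedy action of $Q^\circ=\Phi A^{-1}b$ in every state. Wherever $u\ge0$, action 1 is the unique minimizer of $Q^*$, and $V_{Q^*}\ge c/(1-\gamma)$.*

*Proof.* **Constants.** Fix $s_*\in H$ with $u(s_*)=0$. Put $R=\mathcal S\setminus H$ and $\gamma_1=(\gamma_0+\tau)/2$. The average $\bar u$ of $u$ over $H$ is positive, since otherwise $u\mathbb 1[a\ne1]$ would vanish on $H\times\mathcal A$. As $u$ attains the value 1 on $R$, there is a distribution $\nu$ with support $R$ and $\nu\cdot u>\tau/\gamma_1$.

Below, $C$ denotes positive constants depending only on $\Phi$, the ramp, $\gamma_0$ and $\nu$. We choose $c_1\in(0,1)$ small, and then $c$ small depending on $c_1$. In particular, we require
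$$\tau+2c_1\le\gamma_1\,\nu\cdot u,\qquad 2c_1\le\gamma_1\bar u,\qquad \gamma(1-\epsilon'/K)\ge\gamma_1 .\tag{6}$$
Set $g=c_1$ in case (a) and $g=c_1(1-\gamma)$ in case (b). Also set
$$k=\frac g{1-\gamma},\qquad \kappa=\frac1{\gamma(1-\epsilon'/K)},\qquad e=\epsilon\,\frac{K-1}K,\qquad e'=\epsilon'\,\frac{K-1}K .$$

**The MDP.** Define
$$Q^*(s,a)=\gamma k+\gamma\kappa\,(u(s)+g)\,\mathbb 1[a\ne1]\in\mathcal L,\qquad v=V_{Q^*}-k .$$
Averaging $Q^*(s,\cdot)$ under the $\epsilon'$-greedy version of action 2 gives $k+u(s)$. Hence $v\ge u$, with equality wherever $u\ge0$. For $s\in H$, let $\tilde u(s)=\kappa(u(s)+g)+g/\gamma$.

Action 1 always leads to $s_*$. Every other action behaves as follows.

- At $s_*$, it moves to a uniform state of $H$ with probability $\zeta=\tilde u(s_*)/\bar u$, and otherwise stays.
- At $s\in H\setminus\{s_*\}$, it moves according to $\nu$ with probability $p(s)=\dfrac{\tilde u(s)-u(s)}{\nu\cdot v-u(s)}$, and otherwise stays.
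- At $s\in R$, it stays.

Since $u<\tilde u\le(u+2g)/\gamma_1$ on $H$, condition (6) puts $\zeta$ and $p(s)$ in $(0,1]$. Also $g\le\zeta\le Cg$. Every state communicates with $s_*$, which has a self-loop, so B2 holds.

Define $r=Q^*-\gamma PV_{Q^*}$, which gives B3. By construction, $Pv(s,a)=\tilde u(s)$ for $s\in H$ and $a\ne1$. Thus $r(\cdot,1)=0$ and, for $a\ne1$,
$$r(s,a)=\begin{cases}-g,&s\in H,\\ \gamma\kappa(u(s)+g)-\gamma v(s),&s\in R.\end{cases}$$
Let $\xi=1$ in case (a) and $\xi=1-\gamma$ in case (b). In case (b) we have $\kappa=1/\gamma$ and $v=u$. So, in both cases,
$$|r|\le C\xi,\qquad p(s)\le C\xi,\qquad g=c_1\xi .$$

**The stationary law.** Let $d$ and $\mu$ be the stationary state and state-action laws when action 1 is greedy. That action is taken with probability $1-e\ge1/K$. Hence $d(s_*)\ge1/K$, and $d(s)\ge d(s_*)e\zeta/|H|$ on $H$. Balancing the flows into and out of $\mathcal S\setminus\{s_*\}$, and those of $R$, gives
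$$(1-e)(1-d(s_*))\le e\zeta,\qquad (1-e)\,d(R)=e\sum_{s\in H\setminus\{s_*\}}d(s)p(s).$$
Therefore
$$\min_Hd\ge\frac{\epsilon g}C,\qquad 1-d(s_*)\le C\epsilon g,\qquad d(R)\le C\epsilon^2g\,\xi.\tag{7}$$

**An approximate landmark.** Let $\mathsf P$ and $\mathsf P'$ be the state-action transition matrices of the $\epsilon$- and $\epsilon'$-greedy versions of action 1. Put
$$\hat Q(s,a)=-\frac{\gamma e'g}{1-\gamma}-g\,\mathbb 1[a\ne1]\in\mathcal L .$$
This function prefers action 1 by the margin $g$. Its residual $\hat\delta=r+\gamma\mathsf P'\hat Q-\hat Q$ equals $r+g$ when $s\in R$ and $a\ne1$, and vanishes elsewhere. The landmark equation reads
$$\big\langle x,(I-\gamma\mathsf P')(Q^\circ-\hat Q)\big\rangle_\mu=\langle x,\hat\delta\rangle_\mu\qquad\text{for all }x\in\mathcal L.\tag{8}$$

**Case (a).** Jensen's inequality and stationarity give $\|\mathsf Px\|_\mu\le\|x\|_\mu$. For Q-learning they also give
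$$\|\mathsf P'x\|_\mu^2\le\sum_sd(s)x(s,1)^2\le\frac{\|x\|_\mu^2}{1-e}.\tag{9}$$
So $A$ is positive definite for both algorithms, and hence stable.

Let $x\in\mathcal L$ be $Q^\circ-\hat Q$ minus its $\mu$-mean. Let $(X_j)$ be the stationary chain with kernel $\mathsf P$. From any pair, it is at $(s_*,1)$ two steps later with probability at least $(1-e)^2$. Since $x$ has mean zero,
$$(1-e)^2\|x\|_\mu^2\le\mathbb E\big(x(X_0)-x(X_2)\big)^2\le4\,\mathbb E\big(x(X_0)-x(X_1)\big)^2=8\langle x,(I-\mathsf P)x\rangle_\mu .$$

For Q-learning, Jensen's inequality and Cauchy–Schwarz over the actions give
$$\|(\mathsf P-\mathsf P')x\|_\mu^2\le\frac e{1-e}\|x\|_\mu^2 .$$
For SARSA(0), $\mathsf P'=\mathsf P$. For small $c$, it follows in both cases that $\langle x,(I-\gamma\mathsf P')x\rangle_\mu\ge\|x\|_\mu^2/C$.

Use this $x$ in (8). The mean of $Q^\circ-\hat Q$ drops out, because $x$ is orthogonal to the constants. By (7),
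$$\|x\|_\mu^2\le C\|\hat\delta\|_\mu^2\le Ce\,d(R)\le C\epsilon^3g .$$
On $H\times\mathcal A$ we have $\mu\ge\epsilon^2g/C$, and the maximum of $|x|$ over that set is a norm on $\mathcal L$. Hence $\|x\|_\infty\le C\sqrt\epsilon<g/2$ for small $c$. So $Q^\circ$ strictly prefers action 1 everywhere.

**Case (b).** The bootstrap term depends only on $\theta_1$, so $A$ is block triangular. Its diagonal blocks for $a\ne1$ are $(\epsilon/K)\Psi^T\operatorname{diag}(d)\Psi$, which are positive definite. For $f\in\mathcal F$, the quadratic form of the first block is $1-e$ times
$$\|f\|_d^2-\gamma(d\cdot f)f(s_*)\ge\Big(1-\frac\gamma{\sqrt{d(s_*)}}\Big)\|f\|_d^2 .$$
By (7), $1-d(s_*)\le Cc_1(1-\gamma)<1-\gamma^2$ for small $c_1$. This block is then positive definite too, and $A$ is stable.

Let $\Pi_d$ be the $d$-orthogonal projection onto $\mathcal F$. The solution of (8) is $Q^\circ(\cdot,1)=0$ and $Q^\circ(\cdot,a)=-g+\Pi_d\hat\delta(\cdot,a)$ for $a\ne1$. As $H$ contains a basis,
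$$\|\Pi_d\hat\delta(\cdot,a)\|_\infty^2\le\frac{C\|\hat\delta(\cdot,a)\|_d^2}{\min_Hd}\le C\epsilon(1-\gamma)^3\le\frac{Cc}{c_1^2}\,g^2<g^2$$
for small $c$. Again $Q^\circ$ strictly prefers action 1 everywhere.

**Normalization.** Wherever $u\ge0$, action 1 is the unique minimizer of $Q^*$, and $V_{Q^*}\ge k=c_1\xi/(1-\gamma)$. Dividing the rewards by $C\xi$ rescales $Q^*$ and $Q^\circ$ and leaves $A$ unchanged. Decreasing $c$ once more completes the proof. ∎

### A.4 The stochastic iterates

The next lemma is a local convergence statement of standard type, proved by the Poisson-equation method (Benveniste et al., 1990). We allow a manifold of rest points so that it also applies to networks.

**Lemma A.3.** *Let $(X_n)$ be a finite Markov chain with a unique stationary law. Let $\theta_{n+1}=\theta_n+\alpha_nZ(\theta_n,X_n)$, where $Z$ is smooth near $\theta^\circ$ and has stationary mean $f$. Suppose $f=By$ near $\theta^\circ$, for a smooth matrix function $B$ and a smooth vector function $y$ with $y(\theta^\circ)=0$. Put $\Gamma=(Dy)B$, and suppose $-\Gamma(\theta^\circ)$ is stable.*

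*Then, for every neighborhood $O$ of $\theta^\circ$ and every $\beta>0$, there is $\eta>0$ with the following property. If $\|\theta_0-\theta^\circ\|^2+\sum\alpha_n^2\le\eta$, then with probability at least $1-\beta$ the iterates stay in $O$ and $y(\theta_n)\to0$.*

*Proof.* Choose a positive definite $M$ with $\Gamma(\theta^\circ)^TM+M\Gamma(\theta^\circ)=-2I$. Put $U=y^TMy$ and $w=\theta-B\Gamma^{-1}y$. Shrink $O$ to a ball such that, on a slightly larger ball,
$$\langle\nabla U,f\rangle\le-\|y\|^2,\qquad\|(Dw)f\|\le C\|y\|^2 .$$
The second bound holds because $f-B\Gamma^{-1}(Dy)f=0$. Let $T$ be the exit time from $O$. For small $\eta$, the point $\theta_T$ lies in the larger ball.

We claim that, for any smooth $\varphi$,
$$\varphi(\theta_{n\wedge T})=\varphi(\theta_0)+\sum_{j<n\wedge T}\alpha_j\langle\nabla\varphi,f\rangle(\theta_j)+E_n,\tag{10}$$
where $E_n$ converges almost surely and $\mathbb E\sup_n|E_n|\le C\sqrt\eta$.

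The Taylor remainders are $O(\alpha_j^2)$. Solve the Poisson equation $\langle\nabla\varphi,Z-f\rangle=\chi-\mathsf K\chi$, where $\mathsf K$ is the kernel of the chain and $\chi$ is Lipschitz in $\theta$. The terms $\alpha_j[\chi(\theta_j,X_{j+1})-\mathsf K\chi(\theta_j,X_j)]$ are martingale differences of total variance at most $C\eta$. The remaining terms $\alpha_j[\chi(\theta_j,X_j)-\chi(\theta_j,X_{j+1})]$ telescope, up to errors $O(\alpha_j^2+\alpha_j-\alpha_{j+1})$. Martingale convergence, Doob's inequality and $\alpha_0\le\sqrt\eta$ prove the claim.

Apply (10) to $U$ and to the coordinates of $w$. With probability at least $1-\beta$, all the errors are at most $C\sqrt\eta/\beta$. On this event, the identity for $U$ bounds $\sup_nU(\theta_{n\wedge T})$ and $\sum_{j<T}\alpha_j\|y(\theta_j)\|^2$ by $C\sqrt\eta/\beta$. The identity for $w$ then gives a bound of the same form on $\sup_n\|w(\theta_{n\wedge T})-\theta^\circ\|$.

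Since $\theta=w+B\Gamma^{-1}y$, we get $T=\infty$ for small $\eta$. Moreover, $U(\theta_n)$ converges by (10). Its limit is zero, because $\sum\alpha_j=\infty$ and $\sum\alpha_j\|y(\theta_j)\|^2<\infty$. ∎

*Proof of Theorem 2.1(ii).* Take the ramp from Lemma A.1. Apply Proposition A.2(a) for SARSA(0) and Proposition A.2(b) for Q-learning. The landmark $\theta^\circ=A^{-1}b$ is interior to its greedy region.

Until the iterates leave that region, $(s_n,a_n,s_n',a_n')$ follows a fixed Markov chain under either sampling scheme, and the mean increment is $-A(\theta-\theta^\circ)$. Lemma A.3 with $y=\theta-\theta^\circ$ shows that $\theta^\circ$ is a total trap. Its greedy policy earns zero. The optimal value is at least $V_{Q^*}$, which is itself the value of a policy. ∎

## B Remaining Parts of Theorem 2.3

*Proof of (ii).* Here $\rho>1$. Choose $B$ and $s$ attaining the first maximum in (4). Let $f\in\mathcal F$ equal 1 at those $b\in B$ with $\lambda_b^B(s)>0$, and 0 on the rest of $B$. The rest is nonempty since $\rho>1$. Then $\max f=\rho$, so $u=f/\rho$ and $H=B$ form a ramp of height $1/\rho$. Apply Proposition A.2(a) with $\gamma_0=\gamma$, and then Lemma A.3. ∎

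*Proof of (iii).* Consider the matroid of the $N$ distinct feature vectors. Scale the dependence on a circuit so that its smallest coefficient has absolute value 1. The other elements of the circuit extend to a basis. By (4), the circuit has at most $2\rho$ elements.

We use a theorem of Seymour (see Ding et al., 1995, whose decomposition idea we follow): if $Y$ is a largest circuit of a connected matroid, then every circuit of the contraction by $Y$ has fewer than $|Y|$ elements.

We claim that a matroid of rank $j$ whose circuits have at most $\ell$ elements has its non-loops covered by at most $j$ flats, each of rank at most $\ell^2$. This is clear for $\ell=1$. For the induction step, treat the connected components separately, those with one element being trivial. In any other component, contract a largest circuit $Y$. The rank drops by at least one, and the circuits now have at most $\ell-1$ elements. Join each flat in the resulting cover with $Y$, and add the flat spanned by $Y$. The ranks are at most $(\ell-1)^2+\ell-1\le\ell^2$, which proves the claim.

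Our vectors are thus covered by at most $m$ flats of rank at most $4\rho^2$. In a flat of rank $j$, use coordinates $\lambda(s)\in\mathbb R^j$ relative to $j$ independent feature vectors in it. By (4), $\|\lambda(s)\|_1\le2\rho-1$.

Two distinct vectors $\psi(s),\psi(s')$ extend to a basis. So some $f\in\mathcal F$ has $f(s)=1$, $f(s')=0$ and $\|f\|_\infty\le\rho$, which gives $\|\lambda(s)-\lambda(s')\|_1\ge1/\rho$. The open $\ell_1$-balls of radius $1/(2\rho)$ about these points are disjoint and lie in the ball of radius $2\rho$. Comparing volumes, the flat contains at most $(4\rho^2)^j\le(2\rho)^{8\rho^2}$ vectors. ∎

## C Nonlinear Approximation

**Lemma C.1.** *Let $\theta\mapsto Q_\theta$ be smooth near $\bar\theta$, with Jacobian $J$ of constant rank, and suppose $\bar Q=Q_{\bar\theta}$ does not depend on the action. Let the columns of $E$ be an orthonormal basis of the row space of $J(\bar\theta)$, and put $\Phi=J(\bar\theta)E$. Suppose Proposition A.2 applies to $\Phi$ with a nonnegative ramp. Then every neighborhood of $\bar\theta$ contains a total trap for some admissible MDP.*

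*Proof.* Let $(P,r)$ be the MDP from Proposition A.2, with target $\Phi z^*$ and landmark $z^\circ=A^{-1}b$. Put $G(z)=Q_{\bar\theta+Ez}$. By the constant rank theorem, $Q_\theta=G(Y(\theta))$ near $\bar\theta$, for a smooth $Y$ with $Y(\bar\theta+Ez)=z$ and $DY(\bar\theta)=E^T$.

For small $t>0$, keep $P$ and set $r_t=G(tz^*)-\gamma PV_{G(tz^*)}$. This MDP is admissible, with target $G(tz^*)$. The map $Q\mapsto V_Q$ is Lipschitz and positively homogeneous, and it commutes with adding a function of the state. Hence
$$r_t=\bar Q-\gamma\mathsf P'\bar Q+tr+O(t^2).$$

Where action 1 is greedy, the mean increment of (2) is $DY(\theta)^TF_t(Y(\theta))$, with
$$F_t(z)=DG(z)^T\operatorname{diag}(\mu)\big[r_t+\gamma\mathsf P'G(z)-G(z)\big].$$
As $t\to0$, the map $z\mapsto F_t(tz)/t$ converges in $C^1$ on bounded sets to $b-Az$. Since $A$ is invertible, it has a zero $z_t\to z^\circ$. Put $\theta^\circ=\bar\theta+tEz_t$. Then
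$$Q_{\theta^\circ}=\bar Q+t\Phi z^\circ+o(t),\qquad G(tz^*)=\bar Q+t\Phi z^*+o(t).$$
For small $t$, action 1 is therefore uniquely greedy at $\theta^\circ$ and uniquely worst for the target, in every state.

Write $F_t(z)=B_0(z)(z-tz_t)$, where $B_0$ is smooth and $B_0(tz_t)=DF_t(tz_t)\to-A$. Take $y=Y-tz_t$ and $B=(DY)^TB_0(Y)$. Then $\Gamma(\theta^\circ)\to-A$, so Lemma A.3 applies for small $t$. Its conclusion $y(\theta_n)\to0$ gives $Q_{\theta_n}\to Q_{\theta^\circ}$. ∎

*Proof of Theorem 2.4.* (i) Suppose $N=m$. At a regular point, each Jacobian has as its range all functions that are constant on classes. Each $\Delta(\cdot,a)$ is such a function. As in Appendix A.1, an equilibrium makes it a weighted class average of $\gamma PW(\cdot,a)$. So $\|\Delta\|_\infty\le\gamma\|\Delta\|_\infty$, and $\Delta=0$.

Suppose $N>m$. By analyticity, there is $\bar w$ at which the Jacobian has rank $m$ and inequivalent states have distinct gradients. The rank is constant nearby. Take $\bar\theta=(\bar w,\dots,\bar w)$. Its tangent features satisfy B1, because of the output bias, and have $N>m$ distinct vectors. Lemma A.1, Proposition A.2 and Lemma C.1 give a regular total trap.

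(ii) Let $\bar\theta$ have all heads equal to the given one-head parameter. Some coordinate of $\psi_\omega$ is nonconstant, since the gradients span. Rescale it to a function $u$ with minimum 0 and maximum 1. After replacing $u$ by $1-u$ if necessary, $H=\{u\le1/2\}$ contains at least half of the states.

If a parameter direction leaves $Q$ unchanged to first order on $H\times\mathcal A$, then the hypothesis, applied to each head, shows that it is zero. So $J$ has full column rank near $\bar\theta$, and the third ramp condition holds. The first holds because the heads and biases vary freely. Thus $(u,H)$ is a nonnegative ramp of height $1/2$ for the tangent features. Proposition A.2(a) and Lemma C.1 complete the proof. ∎
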